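# Resolvent Filters Characterize Single-Output Covariant Quantum Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent quantum inference turns copies of an unknown state into a quantum output. We determine which states of one qudit can be produced from $n$ copies of a $d$-dimensional state $\rho$ with known spectrum and unknown eigenbasis. Up to an additive error $\varepsilon$, they are the mixtures of the filters $\rho|\rho-w|^{-2}$ ($w$ complex) and $(\rho+s)^{-1}$ ($s\ge0$) whose traces, before normalization, are at most $n$. This holds uniformly over all dimensions and nonsingular spectra. The error is measured in trace distance, except that isolated or very small eigenvalues are resolved only down to $\mathrm{poly}(\varepsilon^{-1}\log n)$ shot-noise widths. For linear rewards that increase with the eigenvalue, we also find the incoherent optimum at the same resolution. The best coherent and incoherent outputs are proportional to $\rho(w-\rho)^{-2}$ and $(w-\rho)^{-2}$, with the same $w$. Finally, a covariant incoherent protocol needs $\Omega(d/\|\rho\|)$ copies to move its output a constant distance from the maximally mixed state.

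---

Many inference tasks ask for a quantum state that shares the unknown eigenbasis of the input but weights it differently. Examples include extracting an eigenstate, removing depolarizing noise from a mixed state, and preparing a normalized function of a density matrix. Li, Theil, Harrow, and Chuang [1] introduced coherent quantum inference (CQI) as a framework for tasks with quantum outputs. They showed through three examples that coherent processing can use far fewer copies than any incoherent, or entanglement-breaking (EB), protocol. They asked for sharp rates and for a systematic account of the gain from coherence.

Among the tasks above, sharp results have centered on quantum purity amplification (QPA), where the target is one eigenvector. Its risk is known to first order in $1/n$ at fixed spectrum [2,3], and there are dimension-uniform upper bounds [2,4]. For other targets, density matrix exponentiation and singular value transformation supply protocols [5], but do not identify the optimal risk at a given spectrum.

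Here we describe the whole set of attainable outputs, which treats all of these single-output tasks together. The description involves only one copy of $\rho$. It consists of two explicit families of filters, and the number of copies charged for a filter is its trace.

The argument draws on several earlier ideas. The reduction to removing a box from a Young diagram is that of Refs. [2,3]. Biane connected Young diagrams to free probability [6]. Our first family of filters has the form of the transition kernel of free Brownian motion [7], which is related to eigenvector overlaps in covariance estimation [8]. Splitting a sum into creation and annihilation operators is standard in quantum probability [9] and has recently been used for matrix concentration [10]. Two-resolvent observables are a familiar tool for eigenstate thermalization [11]. The main new step is simultaneous control of *every* removable box, for every spectrum. Averages do not suffice, because a protocol may select an atypical box.

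*The attainable states.*— Let $\rho$ have eigenvalues $p_1\ge\dots\ge p_d>0$. A singular state can be replaced by $(1-t)\rho+tI/d$, which changes every output by at most $nt$ in trace distance. On the unitary orbit of $\rho$, with a covariant target and a convex, unitarily invariant loss, twirling does not increase the risk [1]. We therefore consider channels satisfying $\mathcal T(U^{\otimes n}\cdot U^{\dagger\otimes n})=U\mathcal T(\cdot)U^\dagger$.

**Definition 1 (Outputs and filters).** Let $\mathcal S_n(\rho)$ be the set of outputs $\mathcal T(\rho^{\otimes n})$ of such channels. A *filter* is an operator
$$F_w=\rho\,|\rho-w|^{-2}\quad(\operatorname{Im}w\ge0)\qquad\text{or}\qquad(\rho+s)^{-1}\quad(s\ge0).$$
Let $\mathcal K_n(\rho)$ be the closed convex hull of the states $F/\operatorname{Tr}F$, over filters with $\operatorname{Tr}F\le n$.

Both sets consist of functions of $\rho$. We compare them using the distance $\sqrt n\,|\sqrt p-\sqrt w|$, in which the shot noise of an empirical frequency has size of order one.

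**Definition 2 (Resolution).** An eigenvalue is *exposed* if it lies within distance $\ell$ of some $w$ with $\operatorname{Tr}F_w\le n$. An *$\ell$-test* is a function $f$ from the spectrum to $[0,1]$ whose restriction to the exposed eigenvalues is $1/\ell$-Lipschitz in this distance. Set
$$D_\ell(\sigma,\sigma')=\max_{\ell\text{-tests }f}\operatorname{Tr}f(\rho)(\sigma-\sigma').$$

An eigenvalue $p_a\ge4\ell^2/n$ can be exposed only if at most $64\ell^2$ eigenvalues, counted with multiplicity, lie within distance $\ell$ of it (Sec. S5). Whenever distinct exposed eigenvalues are at least $\ell$ apart, $D_\ell$ is exactly the trace distance on functions of $\rho$.

**Theorem 1 (Filter theorem).** There is a universal constant $C$ with the following property. Let $n\ge2$, $0<\varepsilon<1$, and $\ell\ge(C\varepsilon^{-1}\ln n)^C$. For every $d$ and every nonsingular $\rho$, the sets $\mathcal S_n(\rho)$ and $\mathcal K_n(\rho)$ are within Hausdorff distance $\varepsilon$ in $D_\ell$.

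Thus the minimax trace-distance risk for any covariant target $\gamma(\rho)$ is at least $D_\ell(\gamma(\rho),\mathcal K_n(\rho))-\varepsilon$. When $D_\ell$ is the trace distance, the risk equals the distance to $\mathcal K_n(\rho)$ up to $\pm\varepsilon$. No constant factor is lost in $n$.

*The value of coherence.*— Let $w_+>p_1$ be the unique solution of $\operatorname{Tr}\rho(w_+-\rho)^{-2}=n$.

**Theorem 2 (Increasing rewards).** Under the hypotheses of Theorem 1, let $f$ be a nondecreasing $\ell$-test. The maxima of $\operatorname{Tr}f(\rho)\mathcal T(\rho^{\otimes n})$ over coherent and over incoherent covariant protocols are within $\varepsilon$ of, respectively,
$$\mathcal F=\frac{\operatorname{Tr}f(\rho)\,\rho\,(w_+-\rho)^{-2}}{\operatorname{Tr}\rho\,(w_+-\rho)^{-2}},\qquad
\widetilde{\mathcal F}=\frac{\operatorname{Tr}f(\rho)\,(w_+-\rho)^{-2}}{\operatorname{Tr}(w_+-\rho)^{-2}}.\tag{1}$$

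For these tasks, coherence is worth one factor of $\rho$. A coarser bound applies to all targets.

**Theorem 3 (Universal incoherent bound).** For every state $\rho$, the output $\sigma$ of a covariant incoherent protocol satisfies $\frac12\|\sigma-I/d\|_1=O(\sqrt{np_1/d})$.

The trace of $F_w$ has no explicit dependence on $d$. By Theorem 3, every coherently attainable state that is far from $I/d$ costs an incoherent protocol $\Omega(d/p_1)$ copies.

*Example 1: Denoising a subspace.*— Let $\rho=pP+q(I-P)$, where $p>q>0$ and $P$ is an unknown projector of rank $r$. The target is the mixed state $P/r$. Put $\theta=rp$, and assume $d>128\ell^2$ and $n>625\ell^4$. The optimal trace-distance risks are within $\varepsilon$ of $1-\mathcal F$ and $1-\widetilde{\mathcal F}$, where
$$\sqrt{\frac{1-\theta}{1-\mathcal F}}-\sqrt{\frac{\theta}{\mathcal F}}=\sqrt n\,(p-q),\qquad
\frac{\widetilde{\mathcal F}}{1-\widetilde{\mathcal F}}=\frac qp\,\frac{\mathcal F}{1-\mathcal F}.\tag{2}$$
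There is no condition on the rank or the gap.

*Example 2: Quantum purity amplification.*— Suppose $\sqrt n(\sqrt{p_1}-\sqrt{p_2})\ge\ell$, and put
$$n_c=\sum_{i>1}\frac{p_i}{(p_1-p_i)^2},\qquad n_m=\sum_{i>1}\frac1{p_1-p_i}.$$
Up to $\varepsilon+O(\ell^{-1/2})$, the optimal coherent and incoherent fidelities with the principal eigenstate are
$$\Big(1-\frac{n_c}{n}\Big)_+\qquad\text{and}\qquad\frac{(1-n_c/n)_+}{1+n_m/n}.\tag{3}$$
These expressions agree to first order in $1/n$ with Refs. [1–3]. Both vanish at $n=n_c$, in analogy with the Baik–Ben Arous–Péché transition [12].

*Example 3: Reproducing a mixed state.*— Let $\rho$ be maximally mixed on an unknown subspace of dimension $d/2$, with target $\rho$. One copy suffices coherently. By Theorem 3, an incoherent protocol with error $1/4$ needs $\Omega(d^2)$ copies, as many as full tomography [13].

*Outlook.*— Our errors are additive, and the exponent $C$ is not optimized. The results therefore complement the fixed-spectrum expansions at very small error. We do not treat several outputs, channel-valued targets, or the sharp incoherent optimum for nonmonotone rewards. With several outputs, a protocol can superpose different orders of box removal. It would be useful to know whether products of filters still suffice there.

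---

# Supplemental Material

Section S1 reduces the problem to removing one box. Section S2 proves the resolvent estimates. Section S3 proves Theorem 1, Sec. S4 proves Theorems 2 and 3, and Sec. S5 treats the examples. All implied constants are universal.

## S1. Symmetry Reduction and Filters

Write $|a\rangle$ for the eigenvectors of $\rho$. For a diagonal operator $f$ with entries $f_a$, write $\sigma(f)=\operatorname{Tr}f\sigma$. Let $h_{\mathcal S}(f)$ and $h_{\mathcal K}(f)$ be the maxima of $\sigma(f)$ over $\mathcal S_n(\rho)$ and $\mathcal K_n(\rho)$. These two sets and the set of tests are convex and compact. By the minimax theorem, the Hausdorff distance in Theorem 1 is $\max_f|h_{\mathcal S}(f)-h_{\mathcal K}(f)|$.

### A. Extremal channels

Schur sampling returns a Young diagram $\lambda$ with probability $P(\lambda)$ and leaves a state $\rho_\lambda$ on the $U(d)$ irrep $\mathbb W^\lambda$. Expectations $\mathbb E$ are over $\lambda$. A covariant protocol amounts to one covariant channel $\mathbb W^\lambda\to\mathbb C^d$ for each $\lambda$.

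Given a register $0$ and $N$ further registers, let $\gamma_j$ swap registers $0$ and $j$, and let
$$X=\sum_{j=1}^N\gamma_j$$
be the Jucys–Murphy operator. For $N=n$, register $0$ is auxiliary. The eigenvalues of $X$ on $\mathbb C^d\otimes\mathbb W^\lambda$ are then the contents (column minus row) of the boxes that can be added to $\lambda$ in rows $1,\dots,d$ [14]. In particular, $\lambda_d+1-d\le X\le\lambda_1$. Write $\langle O\rangle_{a,\lambda}=\operatorname{Tr}O(|a\rangle\langle a|\otimes\rho_\lambda)$.

Call $c_i=\lambda_i-i$ a *vertex* of $\lambda$ if $\lambda_i>\lambda_{i+1}$ or $i=d$. The vertices are the contents of the removable boxes, together with a *virtual* vertex $-d$ when $\lambda_d=0$.

**Lemma S1.1 (Vertex channels).** The covariant channels on $\mathbb W^\lambda$ form a simplex with one extreme point for each vertex $c$. Its output $\sigma_{\lambda,c}$ is diagonal, with entries $\langle(X-c)^{-1}\rangle_{a,\lambda}$. Hence $h_{\mathcal S}(f)=\mathbb E\max_c\sigma_{\lambda,c}(f)$.

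*Proof.* Put $J_{ab}=\mathcal T^\dagger(|a\rangle\langle b|)$, and let $E_{ab}$ represent $|a\rangle\langle b|$ on $\mathbb W^\lambda$. The Choi operator $\sum|a\rangle\langle b|\otimes J_{ab}$ is an invariant operator on $\overline{\mathbb C^d}\otimes\mathbb W^\lambda$. This space is the multiplicity-free sum of the irreps $\lambda-e_i$ with $c_i$ a vertex, which gives the simplex.

By the quadratic Casimir formula, $\sum|a\rangle\langle b|\otimes E_{ab}$ equals $c_i+d$ on $\lambda-e_i$. The extreme point $c$ therefore satisfies $\sum_bJ_{eb}E_{ba}=(c+d)J_{ea}$. Covariance gives $\sum_b[E_{ba},J_{eb}]=\delta_{ae}I-dJ_{ea}$. Adding these identities shows that $J=\sum|a\rangle\langle b|\otimes J_{ba}$ satisfies $(X-c)J=I$. The output is $\operatorname{Tr}_{\mathbb W^\lambda}J(I\otimes\rho_\lambda)$, and it is diagonal by covariance. ∎

For a removable box, the vertex channel embeds $\mathbb W^\lambda$ in $\mathbb C^d\otimes\mathbb W^\mu$ and discards $\mathbb W^\mu$, where $\mu$ is $\lambda$ with that box removed. This gives a second description, in which $N=n-1$ and register $0$ is one of the inputs. Measuring $\lambda$ and $X$ decomposes the input as
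$$\rho^{\otimes n}=\sum_{\lambda}\sum_{c\text{ removable}}P(\lambda)\,q_\lambda(c)\,\tau_{\lambda,c}.\tag{S1}$$
The state $\tau_{\lambda,c}$ is supported on $X=c$, and its marginal on register $0$ is $\sigma_{\lambda,c}$. The weight $q_\lambda(c)=\dim\mu/\dim\lambda$ is a ratio of Specht-module dimensions. Since $\lambda$ occurs in the module induced from $\mu$, we have $q_\lambda(c)\ge1/n$.

Let $a_0<r_1<a_1<\dots<r_k<a_k$ be the addable and removable contents, with no restriction on the number of rows. Kerov's formula [15] reads
$$\omega_\lambda(z):=\frac{\prod_i(z-a_i)}{\prod_i(z-r_i)}=(z+d)\prod_{i=1}^d\frac{z-c_i-1}{z-c_i}=z-\sum_{c\text{ removable}}\frac{nq_\lambda(c)}{z-c}.\tag{S2}$$
For $\operatorname{Im}z>0$, taking arguments gives
$$\arg\omega_\lambda(z)=\sum_{i=0}^k\int_{r_i}^{a_i}\frac{\operatorname{Im}z}{|z-t|^2}\,dt,\qquad r_0=-\infty.\tag{S3}$$

### B. Elementary properties of filters

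From now on we rescale $w$ and $s$ by $n$. Define
$$A=n\rho,\quad x_a=np_a,\quad\nu(h)=\operatorname{Tr}Ah,\quad R_w=(w-A)^{-1},$$
$$\alpha(w)=\nu(|R_w|^2),\quad z(w)=w+\nu(R_w),\quad g(s)=\operatorname{Tr}(A+s)^{-1}.$$
The allowed filters are those with $g(s)\le1$ or with $w\in\mathcal D=\{\operatorname{Im}w\ge0,\ \alpha(w)\le1\}$. Note that $\alpha(-s)\le g(s)$. Put $\Delta(w,w')=|\sqrt w-\sqrt{w'}|$, with roots in the closed first quadrant, so that $\Delta(w,w')\le|w-w'|/\sqrt{|w|}$.

Fix a sufficiently small $\varepsilon$ and set
$$M=\lceil\varepsilon^{-3}\ln n\rceil,\qquad\Lambda=M^3,\qquad\delta=1/\Lambda=O(\varepsilon^9).$$
We prove Theorems 1 and 2 with error $O(\varepsilon^{1/8})$ for $\ell\ge\Lambda^{12}$. Renaming $\varepsilon$ then gives the stated forms.

For $w\in\mathcal D$, let $a(w)$ index a $\Delta$-nearest eigenvalue. Every test satisfies
$$|f_b-f_{a(w)}|\le2\Delta(x_b,w)/\ell.\tag{S4}$$
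This is trivial if $\Delta(x_b,w)>\ell$, and otherwise both eigenvalues are exposed. If $\sqrt n\le\varepsilon\ell$, then (S4) at $w=-\sqrt n$ shows that every test is constant up to $O(\varepsilon)$. We may therefore assume $\sqrt n>\varepsilon\ell$.

For $w\in\mathcal D$ and $\varphi\in[0,1]$, define
$$\pi_w(f;\varphi)=\nu(f|R_w|^2)+(1-\alpha(w))\varphi,\qquad\pi_w(f)=\pi_w(f;f_{a(w)}).$$
For $g(s)\le1$, define $\pi^*_s(f)=\operatorname{Tr}f(A+s)^{-1}+(1-g(s))f_d$. By (S4), every test satisfies
$$|\pi_s^*(f)-\pi_{-s}(f)|=\Big|\sum_b\frac{s(f_b-f_d)}{(x_b+s)^2}\Big|\le\frac{2\sqrt s}{\ell}.\tag{S5}$$

**Lemma S1.2 (Continuity).** Let $w,w'\in\mathcal D$ with $\Delta(w,w')\le r$. If $|f_b-\varphi|\le\kappa(r+\Delta(x_b,w))$ for all $b$, then $\pi_w(f;\varphi)-\pi_{w'}(f;\varphi)=O(\kappa r)$.

*Proof.* The difference is $\nu\big((f-\varphi)(|R_w|^2-|R_{w'}|^2)\big)$. Indices with $\Delta_b:=\Delta(x_b,w)\le2r$ contribute at most $6\kappa r$. For the others, both factors of $|x_b-w|=\Delta_b|\sqrt{x_b}+\sqrt w|$ are at least $\Delta_b$. Thus $|x_b-w'|/|x_b-w|=1+O(r/\Delta_b)$, and this ratio is at least $1/4$. Since $|f_b-\varphi|\le2\kappa\Delta_b$, these indices also contribute $O(\kappa r)$. ∎

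**Lemma S1.3 (Extreme filters).** The value $h_{\mathcal K}(f)$ is attained either by $A|R_w|^2$ with $\alpha(w)=1$, or by $(A+s_*)^{-1}$ with $s_*>0$ and $g(s_*)=1$.

*Proof.* Let $m$ be the maximum of $\nu(f|R_w|^2)$ on $\{\alpha=1\}$. The function
$$\operatorname{Im}w\cdot\nu((f-m)|R_w|^2)=-\operatorname{Im}\nu((f-m)R_w)$$
is harmonic inside $\mathcal D$, nonpositive on its boundary, and zero at infinity. Hence $\nu(f|R_w|^2)\le m\alpha(w)$ on $\mathcal D$, with real points covered by continuity.

Let $s_*\ge0$ be minimal with $g(s_*)\le1$. For $s>s_*$,
$$\frac1{x+s}=\frac{s_*}{s}\,\frac1{x+s_*}+\frac1s\int_{s_*}^s\frac{x\,dt}{(x+t)^2}.$$
Every $-t$ in the integral lies in $\mathcal D$. If $s_*=0$, then $A^{-1}$ is itself a filter of the first kind. ∎

## S2. Resolvent Estimates

Call $w=u+iv$, with $v>0$, *admissible* if
$$\alpha(w)\le1-\varepsilon\qquad\text{and}\qquad v^2\ge\Lambda^2|w|.$$
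The curve $v^2=\Lambda^2|w|$ is the *floor*. For admissible $w$, abbreviate $R=R_w$, $R_a=(w-x_a)^{-1}$, $\alpha=\alpha(w)$, $z=z(w)$, and $G=(z-X)^{-1}$. Then
$$\eta:=\operatorname{Im}z=v(1-\alpha)\ge\varepsilon v,\quad\|G\|\le\frac1\eta,\quad v\ge\Lambda^2,\quad\|R\|\le\frac1v,\quad\|AR\|\le\frac{2v}{\Lambda^2}.\tag{S6}$$

### A. Factorization

Let $N\in\{n-1,n\}$. Purify each register $j\ge1$ as $\sum_a\sqrt{p_a}|aa\rangle$, and let $\Omega$ be the product of these vectors. Let $P_j$ project onto the $j$th factor, and put $Q_j=1-P_j$. The *level* is the eigenvalue of $\mathcal N=\sum_jQ_j$. Diagonal operators act on register $0$. The operator $L=\sum_jQ_j\gamma_jP_j$ raises the level by one, and $\|L\|\le n$.

**Lemma S2.1 (Approximate factorization).** Let $w$ be admissible. On levels at most $\Lambda$,
$$\|L^\dagger hL-\nu(h)\|=O(\delta)\quad\text{for diagonal }h\text{ with }|h|\le|R|^2,\tag{S7}$$
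$$z-X=(1-L^\dagger R)(w-A-L)+E,\qquad\|E\|=O(\delta v),\tag{S8}$$
where $E$ preserves the level. Equation (S8) also holds for $\bar w,\bar z,R^\dagger$.

*Proof.* Since $P_j\gamma_jP_j=\rho P_j$,
$$X=(N-\mathcal N)\rho+L+L^\dagger+\sum_jQ_j\gamma_jQ_j.$$
Thus $X-A-L-L^\dagger$ preserves level $k$ and has norm at most $2k+1$ there.

Expand $L^\dagger hL$ as a sum over pairs $(i,j)$. The terms $i=j$ sum to $(N-\mathcal N)(\operatorname{Tr}\rho h-\rho^2h)$. A term with $i\ne j$ equals $Q_j(P_i\gamma_ih\gamma_jP_j)Q_i$. Omitting the purification vectors, the operator in parentheses acts as
$$|a\rangle_0|be\rangle_i\mapsto p_eh_e|b\rangle_0|ae\rangle_j,$$
so its norm is $\|\rho h\|$. Decompose level $k$ according to the set of sites with $Q_j=1$. The terms $i\ne j$ form a block matrix with at most $kN$ nonzero blocks in each row and column. Hence, on level $k$,
$$\|L^\dagger hL-\nu(h)\|\le(k+1)(\|h\|+\|Ah\|).$$
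With (S6), this gives (S7) and $\|L^\dagger RL-\nu(R)\|=O(\delta v)$. The product in (S8) equals $w-A-L-L^\dagger+L^\dagger RL$, which completes the proof. ∎

Put $V=RL$ and $W=R^\dagger L$. By (S7), both have norm at most $1-\varepsilon/4$ on these levels. Our choice of $M$ gives $(1-\varepsilon/4)^{M-1}\le(\varepsilon/n)^{20}$.

### B. Diagonal entries

**Lemma S2.2 (Local law).** For admissible $w$ and every $a$,
$$\big\|G|a\rangle\Omega\big\|^2=(1+O(\varepsilon^4))\frac{|R_a|^2}{1-\alpha}.\tag{S9}$$
For $N=n$, moreover,
$$\mathbb E|\langle G\rangle_{a,\lambda}-R_a|=O(\varepsilon^4|R_a|),\tag{S10}$$
$$\mathbb E|\omega_\lambda(z)-w|=O(\varepsilon^8v).\tag{S11}$$
Equations (S9) and (S10) also hold for $w=-s$ with $s\ge\Lambda^2$ and $g(s)\le1-\varepsilon$.

*Proof.* Let $\psi_a=\sum_{j<M}V^j|a\rangle\Omega$. Its terms lie in different levels, so (S7) gives $\|\psi_a\|^2=(1+O(\varepsilon^8))/(1-\alpha)$. Use $w-A-L=(w-A)(1-V)$ and $L^\dagger|a\rangle\Omega=0$ in (S8) to obtain
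$$(z-X)\psi_a=(w-x_a)|a\rangle\Omega-e_a,\qquad\|e_a\|=O(\delta v/\sqrt\varepsilon).\tag{S12}$$
Therefore $G|a\rangle\Omega=R_a(\psi_a+Ge_a)$ with $\|Ge_a\|=O(\varepsilon^7)$, which proves (S9). Applying (S7) to $h=|R_a|^2|a\rangle\langle a|$ gives $\|\langle a|\psi_a-\Omega\|^2=O(\delta/\varepsilon)$. Hence $\|(\langle a|G|a\rangle-R_a)\Omega\|=O(\varepsilon^4|R_a|)$. The operator $\langle a|G|a\rangle$ preserves $\lambda$, so (S10) follows.

For $w=-s$, put $v=s$ and $\eta=s(1-g(s))$. Then $z=-d-\eta$. All the inequalities in (S6) remain true, so the same proofs apply.

For (S11), enlarge $\mathbb C^d$ by a vector $|*\rangle$ with $x_*=0$. Consider the sector with exactly one $*$ among registers $0,\dots,n$, decomposed by its position. The block of $X$ with $*$ at position $j\ge1$ is conjugate under $\gamma_j$ to $X_j$, the sum of the swaps of input $j$ with the other inputs. This block couples only to position $0$. By the Schur complement formula and (S2),
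$$\langle*|G|*\rangle=\Big(z-\sum_j(z-X_j)^{-1}\Big)^{-1}=\omega^{-1},$$
where $\omega$ acts as $\omega_\lambda(z)$ on sector $\lambda$.

Since $\langle*|L=0$, applying $\omega\langle*|G$ to (S12) gives $(w-\omega)\Omega=\omega\langle*|Ge_*$. The resolvent identity gives $\langle*|GG^\dagger|*\rangle=\operatorname{Im}\omega/(\eta|\omega|^2)$. Consequently,
$$\mathbb E\frac{|w-\omega_\lambda(z)|^2}{\operatorname{Im}\omega_\lambda(z)}\le\frac{\|e_*\|^2}{\eta}=O(\delta^2v/\varepsilon^2).$$
Cauchy–Schwarz and $\operatorname{Im}\omega_\lambda\le v+|w-\omega_\lambda|$ now give (S11). ∎

### C. Uniform control of the removable boxes

In this subsection, $f$ is any diagonal operator with $0\le f\le1$, and $\varphi\in[0,1]$. Call $(w,f,\varphi)$ *flat* if $|f_b-\varphi|\le\delta|x_b-w|/v$ for all $b$. By (S4), a test with $\varphi=f_{a(w)}$ is flat at every admissible $w$ with $v\le\Lambda^3\sqrt{|w|}$.

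**Lemma S2.3 (Approximate eigenvectors).** Let $w$ be admissible. Let $\xi$ lie in levels at most $\Lambda-2$, with $\|\xi\|\le2$ and $\|(z-X)\xi\|\le2\eta$. Then
$$\langle\xi,f\xi\rangle-\pi_w(f;\varphi)\|\xi\|^2=O\big((1-\alpha)^{1/4}\big).$$
If $(w,f,\varphi)$ is flat, the error is $O(\delta)$.

*Proof.* Put $\zeta=(w-A-L)\xi/v$. By (S8), the vector $r=(1-W^\dagger)\zeta$ has norm at most $3(1-\alpha)$. By (S7),
$$\|\zeta-W\zeta\|^2=\|W\zeta\|^2-\|\zeta\|^2+2\operatorname{Re}\langle r,\zeta\rangle\le(1-\alpha)\big(6\|\zeta\|-\tfrac12\|\zeta\|^2\big).$$
Thus $\|\zeta\|\le12$ and $\|\zeta-W\zeta\|=O(\beta)$, where $\beta=\sqrt{1-\alpha}$. Likewise, $\zeta'=(\bar w-A-L)\xi/v$ satisfies $\|\zeta'\|\le12$ and $\|\zeta'-V\zeta'\|=O(\beta)$.

Set $\xi_-=\zeta/2i$ and $\xi_+=-\zeta'/2i$. Then $\xi=\xi_++\xi_-=V\xi_++W\xi_-+O(\beta)$. With $t=\langle\xi_-,\xi_+\rangle$, Eq. (S7) gives
$$\langle\xi,f\xi\rangle-\nu(f|R|^2)\|\xi\|^2=2\operatorname{Re}\big[t\,\nu(f(R^2-|R|^2))\big]+O(\beta).$$
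It also gives $t=\nu(R^2)t+O(\beta)$. By Cauchy–Schwarz,
$$|\nu(f(R^2-|R|^2))|^2\le\nu(|R-R^\dagger|^2)=2\alpha-2\operatorname{Re}\nu(R^2)\le2|1-\nu(R^2)|.$$
Since $t=O(1)$, the cross term is $O(\sqrt\beta)$. This proves the first claim.

In the flat case, $\|(f-\varphi)vR\|\le\delta$. Since $V\xi=\xi-vR\zeta$,
$$\langle\xi,(f-\varphi)\xi\rangle=\langle V\xi,(f-\varphi)V\xi\rangle+O(\delta)=\nu((f-\varphi)|R|^2)\|\xi\|^2+O(\delta).\qquad∎$$

**Theorem S2.4 (All removable boxes).** Fix $\kappa\ge\varepsilon^9$ and at most $2n$ triples $(w,f,\varphi)$ with $w$ admissible. Suppose that each triple is flat or has $(1-\alpha)^{1/4}\le\kappa$. Then
$$\mathbb E\max_{(w,f,\varphi)}\ \max_{c\text{ removable}}\ \frac{\eta^2}{|z-c|^2}\,\big|\sigma_{\lambda,c}(f)-\pi_w(f;\varphi)\big|=O(\kappa).$$

*Proof.* Take $N=n-1$. For $\chi$ in levels at most $k\le\Lambda-M$, set
$$\psi=\sum_{j<M}V^jR(1-W^\dagger)^{-1}\chi.$$
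Then $\|\psi\|\le16\|\chi\|/(\varepsilon^2v)$. By (S8),
$$(z-X)\psi-\chi=E\psi-(1-W^\dagger)LV^{M-1}R(1-W^\dagger)^{-1}\chi.$$
This residual has norm at most $\|\chi\|/2$ and lies in levels at most $k+M$. If $k\le\Lambda-M^2$, we can repeat the construction on the residual $M$ times. We obtain $\psi'$ in levels at most $k+M^2$ with
$$\|(z-X)\psi'-\chi\|\le2^{-M}\|\chi\|,\qquad\|\eta\psi'-\eta G\chi\|\le2^{-M}\|\chi\|.$$
The same holds for $G^\dagger$.

Let $T=\eta^2G^\dagger(f-\pi_w(f;\varphi))G$, a Hermitian contraction. Lemma S2.3, applied to $\xi=\eta\psi'$, shows that its compression to levels at most $\Lambda/2$ has norm $O(\kappa)$. On those levels, $T$ raises the level by at most $2M^2$, up to an error of norm $3\cdot2^{-M}$. For $m=\lceil\ln n\rceil$ we have $2mM^2\le\Lambda/2$, so
$$\|T^m|a\rangle\Omega\|\le O(\kappa)^m+3m2^{-M}\le O(\kappa)^m.$$
Therefore $\operatorname{Tr}\rho^{\otimes n}T^{2m}\le O(\kappa)^{2m}$.

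Because $\tau_{\lambda,c}$ is supported on $X=c$, the quantity being maximized is $|\operatorname{Tr}\tau_{\lambda,c}T|$. Jensen's inequality, (S1), and $q_\lambda(c)\ge1/n$ give
$$\mathbb E\max_c|\operatorname{Tr}\tau_{\lambda,c}T|^{2m}\le n\operatorname{Tr}\rho^{\otimes n}T^{2m}.$$
Sum over the triples and take the $2m$th root, using $(2n^2)^{1/2m}=O(1)$. ∎

**Corollary S2.5 (No stray boxes).** Fix at most $2n$ admissible points with $\min_b|x_b-w|\ge\Lambda v$. With probability $1-O(\varepsilon)$, none of the numbers $\operatorname{Re}z(w)$ is a removable content.

*Proof.* The triples $(w,0,1)$ are flat, and $\pi_w(0;1)\ge\varepsilon$. Apply Theorem S2.4 with $\kappa=\varepsilon^9$, followed by Markov's inequality. ∎

## S3. Coherent Protocols

### A. Converse

For real $u$, let $w[u]$ be the lowest admissible point with real part $u$. Both constraints are strictly monotone in $v$, so $w[u]$ is continuous in $u$. It has $\alpha=1-\varepsilon$ or lies on the floor. Since $|z(w)-w|\le\sqrt n$ on $\mathcal D$, each integer $c$ has a smallest $u$ with $\operatorname{Re}z(w[u])=c$. Call the corresponding point $w(c)$. Its real part increases with $c$.

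Let $s_0$ be the smallest $s\ge\Lambda^2$ with $g(s)\le1-\varepsilon$. For a test $f$, put
$$\Phi_c=\pi_{w(c)}(f)\quad(c>-d),\qquad\Phi_{-d}=\pi^*_{s_0}(f).$$
Call $w\in\mathcal D$ *anchored* if $\alpha(w)\ge1-\varepsilon$ or $\Delta(x_{a(w)},w)\le\Lambda^3$.

**Lemma S3.1 (Outputs of all vertices).** For every test,
$$\mathbb E\max_{\text{vertices }c}|\sigma_{\lambda,c}(f)-\Phi_c|=O(\varepsilon^{1/4}).$$
With probability $1-O(\varepsilon)$, both of the following hold:

1. The point $w(c)$ is anchored for every removable $c$.
2. If $\lambda_d=0$ and $g(s_0)<1-\varepsilon$, then $-s_0=-\Lambda^2$ is anchored.

*Proof.* Removable contents satisfy $|c|<n$, so Theorem S2.4 gives the estimate for them. A point $w(c)$ that is not anchored lies on the floor and has $\min_b|x_b-w|\ge\Lambda^3\sqrt{|w|}\ge\Lambda v$. Corollary S2.5 therefore gives item 1.

Now take $w=-s_0$ and $N=n$, so that $-G=(X+d+\eta)^{-1}$. When $\lambda_d=0$, the inequality $X+d\ge1$ gives
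$$0\le(X+d)^{-1}+G\le\eta(1+\eta)G^2\le2s_0^2G^2.\tag{S13}$$
By (S10), the diagonal operator with entries $\langle-G\rangle_{b,\lambda}$ is within $O(\varepsilon^4)$ of $(A+s_0)^{-1}$ in expected trace norm. By (S13), the state $\sigma_{\lambda,-d}$ dominates this operator. This proves the estimate if $g(s_0)=1-\varepsilon$.

Otherwise $s_0=\Lambda^2$. By (S9) and (S13), the excess in entry $b$, restricted to the event $\lambda_d=0$, has expectation $O(\Lambda^4\varepsilon^{-1}(x_b+s_0)^{-2})$. Testing against $f-f_d$ and using (S4) gives a total error $O(\Lambda^4/(\varepsilon\ell))$.

Finally, suppose $x_d+s_0>\Lambda^6$. The expected total excess is then $O(\delta)$. Since $\sigma_{\lambda,-d}$ has trace one and $g(s_0)<1-\varepsilon$, we get $\varepsilon\Pr(\lambda_d=0)=O(\varepsilon^4)$. This proves item 2. ∎

*Proof of the converse in Theorem 1.* Every anchored $w$ satisfies $\pi_w(f)\le h_{\mathcal K}(f)+O(\varepsilon)$. This is immediate if $\alpha(w)\ge1-\varepsilon$. Otherwise, the segment from $\sqrt w$ to $\sqrt{x_{a(w)}}$ contains a point $\sqrt{w'}$ with $\alpha(w')=1$, and Lemma S1.2 applies with $r=\Lambda^3$.

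The virtual vertex obeys the same bound, directly if $g(s_0)=1-\varepsilon$ and through (S5) otherwise. Lemmas S1.1 and S3.1 now give $h_{\mathcal S}(f)\le h_{\mathcal K}(f)+O(\varepsilon^{1/4})$. ∎

### B. Achievability

**Lemma S3.2 (Preparing a filter).** Let $w$ be admissible with $\alpha=1-\varepsilon$. After Schur sampling, remove the box of content $c$ with probability proportional to $q_\lambda(c)|z-c|^{-2}$. The output is within $O(\varepsilon)$ of $A|R|^2$ in trace norm.

*Proof.* Let $\sigma_\lambda$ be the conditional output. By (S2),
$$Z_\lambda:=\sum_cnq_\lambda(c)|z-c|^{-2}=\operatorname{Im}\omega_\lambda(z)/\eta-1.$$
Put $\bar Z=\alpha/(1-\alpha)=v/\eta-1$. Equation (S11) gives $\mathbb E|Z_\lambda/\bar Z-1|=O(\varepsilon)$. By (S1), the entries of $\mathbb E[Z_\lambda\sigma_\lambda]$ are $x_a\|G|a\rangle\Omega\|^2$, with $N=n-1$. Divide by $\bar Z$ and apply (S9). ∎

**Lemma S3.3 (Boundary points).** Let $\alpha(w_0)=1$ and $w=w[\operatorname{Re}w_0]$. Let $0\le f\le1$ be diagonal, and suppose that $|f_b-\varphi|\le\Lambda^{-3}(1+\Delta(x_b,w_0))$ for all $b$. Then
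$$h_{\mathcal S}(f)\ge\nu(f|R_{w_0}|^2)-O(\varepsilon),$$
unless $w$ is on the floor and $|w|\le\Lambda^3/2$. In that exceptional case, $x_d\le\Lambda^3$ and $\pi_w(f;\varphi)=\nu(f|R_{w_0}|^2)+O(\varepsilon)$.

*Proof.* If $\alpha(w)=1-\varepsilon$, use $A|R_w|^2\le A|R_{w_0}|^2$ and Lemma S3.2.

Suppose that $w$ is on the floor. Then $\Delta(w,w_0)\le\Lambda$, so $(w,f,\varphi)$ is flat, and Lemma S1.2 gives the stated value of $\pi_w(f;\varphi)$. Some eigenvalue satisfies $|x_a-u|\le v/\sqrt\varepsilon$, since otherwise $\alpha(w)\ge1/(1+\varepsilon)$. This proves the claims in the exceptional case.

Let $|w|>\Lambda^3/2$ and put $D=4v/\sqrt\varepsilon$. Then $|R_a|\ge2/D$, $u>0$, and $v/|w|=O(\varepsilon^4)$. By Lemma S2.2, with probability $1-O(\varepsilon)$ we have $|\langle G\rangle_{a,\lambda}|\ge1/D$ and $\arg\omega_\lambda(z)=O(\varepsilon^4)$.

The first bound gives an addable content $a_i$ with $|a_i-z|\le D$. If $a_i-r_i>D$, then (S3) gives $\arg\omega_\lambda(z)\ge\eta/(4D)\ge\varepsilon^{3/2}/16$, contradicting the second bound. Hence some removable $c$ has $|z-c|\le2D\le8\varepsilon^{-3/2}\eta$. Remove that box, and apply Theorem S2.4 with $\kappa=\varepsilon^9$. ∎

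In the exceptional case, a suitable box may not exist. We create one by adding noise.

**Lemma S3.4 (Small eigenvalues).** Put $y=\Lambda^3$. Suppose that $|w|\le y$, $\alpha(w)\le1-\varepsilon$, $x_d\le y$, and $|f_b-\varphi|\le2(\sqrt{x_b}+\sqrt y)/\ell$ for all $b$. Then $h_{\mathcal S}(f)\ge\pi_w(f;\varphi)-O(\varepsilon)$.

*Proof.* Let $k\ge1$ eigenvalues be at most $y$. We have $\sum_{x_b>y}1/x_b\le4\alpha(w)\le4$, so $d-k\le2\sqrt n$ by Cauchy–Schwarz. Put
$$x_0=14y^2/k,\qquad t=dx_0/n\le42\Lambda^6/\sqrt n=O(\delta).$$
Depolarize each input to $\rho'=(1-t)\rho+tI/d$, and use primes for the associated quantities. Then $\mathcal S_n(\rho')\subseteq\mathcal S_n(\rho)$, $x_b'=(1-t)x_b+x_0$, and $\Delta(x_b,x_b')=O(\Lambda^6)$.

For $Y=\Lambda^7$, the mean value theorem gives
$$\sum_b\Big|\frac{x_b'}{(x_b'+Y)^2}-\frac{x_b}{(x_b+Y)^2}\Big|\le4\sum_b\frac{tx_b+x_0}{(x_b+Y)^2}\le4t+\frac{4kx_0}{Y^2}+\frac{4x_0}Y=O(\delta).\tag{S14}$$
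Since $\alpha(-Y)\le\alpha(w)$, it follows that $\alpha'(-Y)<1$.

The upper half-annulus with radii $2y$ and $Y$ also contains a point with $\alpha'>1$. If $x_0\ge2y$, it contains the pole $x_d'$. Otherwise, $\alpha'(2iy)\ge kx_0/(13y^2)>1$. It therefore contains a point $w_0$ with $\alpha'(w_0)=1$.

We have $|f_b-\varphi|\le2(\Delta(x_b',w_0)+O(\Lambda^6))/\ell$. Thus Lemma S3.3 applies to $\rho'$, and $|w_0|\ge2y$ excludes its exceptional case. It achieves $\pi'_{w_0}(f;\varphi)$ up to $O(\varepsilon)$. By Lemma S1.2 with $r=O(\Lambda^6)$ and by (S14), the four values
$$\pi'_{w_0}(f;\varphi),\quad\pi'_{-Y}(f;\varphi),\quad\pi_{-Y}(f;\varphi),\quad\pi_w(f;\varphi)$$
agree up to $O(\delta)$. ∎

*Proof of achievability in Theorem 1.* It suffices to treat the two cases of Lemma S1.3. A point with $\alpha(w_0)=1$ is covered by Lemmas S3.3 and S3.4, with $\varphi=f_{a(w_0)}$.

Now let $g(s_*)=1$, so that $s_*<s_0$. If $g(s_0)=1-\varepsilon$, always choose the vertex $c_d$. Since $(X-c_d)^{-1}\ge(X+d+\eta)^{-1}$, Eq. (S10) at $w=-s_0$ shows that the output dominates $(1-O(\varepsilon^4))(A+s_0)^{-1}$. So does $(A+s_*)^{-1}$. The two states therefore differ by $O(\varepsilon)$.

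Otherwise $s_0=\Lambda^2$, and $g(s_0)<1-\varepsilon$ forces $x_d\le s_0/\varepsilon\le\Lambda^3$. Equation (S5) and Lemma S1.2 give $\pi^*_{s_*}(f)=\pi_{-s_0}(f)+O(\varepsilon)$, which Lemma S3.4 achieves. Hence $h_{\mathcal S}(f)\ge h_{\mathcal K}(f)-O(\varepsilon)$. ∎

## S4. Incoherent Protocols

### A. Structure of the EB channels

**Lemma S4.1 (EB mixtures).** The covariant EB channels on $\mathbb W^\lambda$ are the convex combinations of channels indexed by integer sequences $\beta$ with $\lambda_j\ge\beta_j\ge\lambda_{j+1}$. Channel $\beta$ gives vertex $c$ the weight $t_c^\beta$ determined by
$$S_\beta(z)=\sum_c\frac{t_c^\beta}{z-c}=\frac{\prod_{j<d}(z-\beta_j+j)}{\prod_{i\le d}(z-c_i)}.$$
The weights $t_c$ of the *top* channel, $\beta_j=\lambda_{j+1}$, stochastically dominate all the others.

*Proof.* A covariant separable Choi operator is a positive combination of twirled product vectors, and we may rotate the first factor to $|d\rangle$. The matrix element $\langle d|\cdot|d\rangle$ of the projector onto $\lambda-e_i$ commutes with $U(d-1)$. On the $U(d-1)$ irrep $\beta\subset\mathbb W^\lambda$, it equals the squared Clebsch–Gordan coefficient [16]
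$$\prod_{j<d}(c_i-\beta_j+j)\Big/\prod_{j\ne i}(c_i-c_j).$$
This is the stated residue. Conversely, each $\beta$ is obtained by twirling such a product vector.

Lowering $\beta_j$ by one adds $S_\beta(z)/(z-\beta_j+j)$ to $S_\beta$. Since $c_{k+1}<\beta_k-k\le c_k$, the added residues are nonnegative for $i\le j$ and nonpositive for $i>j$. They sum to zero, so weight moves toward larger contents. ∎

The top channel is the highest-weight measurement of Keyl [17], which also arises as the EB limit for the principal eigenstate in Ref. [1].

*Proof of Theorem 3.* Suppose $\lambda$ has $k<d$ rows. By Lemma S4.1, the virtual vertex has weight at least
$$t_{-d}=\prod_{j\le k}\frac{d-j+\lambda_{j+1}}{d-j+\lambda_j}\ge\prod_{j\le k}\frac{d-k+\lambda_{j+1}}{d-k+\lambda_j}\ge\frac{d-k}{d+\lambda_1}.$$
Its output is at least $I/(d+\lambda_1)$, by Lemma S1.1. The conditional output is therefore within $(k+2\lambda_1)/d$ of $I/d$, a bound that is trivially true for $k=d$.

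We have $\mathbb E\lambda_1\le np_1+O(\sqrt n)$ [13]. By the RSK correspondence, $k$ is distributed as the length of the longest strictly decreasing subsequence of an i.i.d. word. Thus $\Pr(k\ge m)\le\binom nm/m!$, and $\mathbb Ek=O(\sqrt n)$. The theorem follows from $p_1\ge1/d$. ∎

### B. Monotonicity

**Lemma S4.2 (Ordering of filters).** Let $f$ be a nondecreasing test and let $w'$ be anchored. Then $\pi_w(f)\le\pi_{w'}(f)+O(\varepsilon)$ for every anchored $w$ with $\operatorname{Re}w<\operatorname{Re}w'$. The same upper bound holds for $\pi_s^*(f)$ whenever $g(s)\le1$.

*Proof.* Put $a=a(w)$ and $a'=a(w')$. If $\Delta(w,w')\le4\Lambda^3$, use Lemma S1.2 with $\varphi=f_a$. The remaining term $(1-\alpha(w'))(f_a-f_{a'})$ is $O(\varepsilon)$ by anchoring and (S4).

Suppose $\Delta(w,w')>4\Lambda^3$. The eigenvalues with $|x_b-w|<|x_b-w'|$ form a lower segment of the spectrum. Choose $\theta$ between the values of $f$ on this segment and on its complement. Then $\nu((f-\theta)(|R_w|^2-|R_{w'}|^2))\le0$, so
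$$\pi_w(f)-\pi_{w'}(f)\le(1-\alpha(w))(f_a-\theta)+(1-\alpha(w'))(\theta-f_{a'}).$$
For $\Delta=\Delta(x,w)$, we have $\frac13\Delta(2\sqrt x+\Delta)\le|x-w|\le\Delta(2\sqrt x+\Delta)$. If $\alpha(w)<1-\varepsilon$, anchoring therefore places $x_a$ in the lower segment. So the first term is at most $\varepsilon$, and by symmetry so is the second.

For $\pi_s^*$, use the lower segment on which $x_b(x_b+s)<|x_b-w'|^2$, and choose $\theta\ge f_d$. The same argument works if $\alpha(w')\ge1-\varepsilon$. If instead $\Delta(x_{a'},w')\le\Lambda^3$, it works when $x_{a'}>9\Lambda^6$, because $x_{a'}$ then lies outside the segment.

In the remaining case $|w'|\le16\Lambda^6$, and
$$\pi_s^*(f)-\pi_{w'}(f)\le\sum_b(f_b-f_{a'})\Big(\frac1{x_b+s}-\frac{x_b}{|x_b-w'|^2}\Big).$$
Terms with $x_b\le32\Lambda^6$ contribute $O(\Lambda^3/\ell)$, by (S4). For the others, $0\le f_b-f_{a'}=O(\sqrt{x_b}/\ell)$, and the bracket is at most $O(\Lambda^6)|x_b-w'|^{-2}$. Their total is also at most $O(\Lambda^3/\ell)$. ∎

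### C. Output of the top channel

Rescale $w_+$ by $n$, so that $\alpha(w_+)=1$ and $w_+\ge\sqrt n$. Write $R_+=R_{w_+}$ and $z_+=z(w_+)$. Since $w_+R_+^2=R_++AR_+^2$, Eq. (1) becomes
$$\mathcal F=\pi_{w_+}(f),\qquad\widetilde{\mathcal F}=\frac{\mathcal F+\operatorname{Tr}fR_+}{1+\operatorname{Tr}R_+}.\tag{S15}$$

Let $w=w_++h(1+i)$, where $h>0$ is minimal subject to $\alpha(w)\le1-3\varepsilon$ and $h^2\ge2\Lambda^4|w|$. Then
$$h/w_+=O(\varepsilon),\qquad\pi_w(f)=\mathcal F+O(\varepsilon).\tag{S16}$$
If the first constraint is tight, this follows from $|R|\le R_+/(1+h/w_+)$. If the second is tight, it follows from $w_+>\varepsilon\ell$ and Lemma S1.2.

**Lemma S4.3 (Location of the first row).** For this $w$, with probability $1-O(\varepsilon)$ we have $|z-\lambda_1|=O(\eta)$.

*Proof.* Let $w'=w_++\zeta$ with $0\le\arg\zeta\le\pi/4$. Direct calculation gives $z(w')-z_+=\zeta^2\nu(R_+^2R_{w'})$ and $1-\alpha(w')\ge\operatorname{Re}\zeta\,\nu(R_+^2|R_{w'}|)$. Hence
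$$|z(w')-z_+|\le2\operatorname{Re}\zeta\,(1-\alpha(w')).\tag{S17}$$
In particular, $|z-z_+|\le2\eta$.

(I) *Upper bound.* Termwise comparison gives $1-\alpha(w_++h)\ge(1-\alpha(w))/2\ge\varepsilon$. Every floor point $w'=u'+iv'$ with $u'\ge w_++h$ is therefore admissible. Its distance from the spectrum is at least $u'-w_+\ge\Lambda^2\sqrt{2u'}\ge\Lambda v'$. By (S17) and continuity, $\operatorname{Re}z(w')$ takes every value above $z_++2\eta$ on these points. Corollary S2.5 excludes removable contents in that range, with probability $1-O(\varepsilon)$.

On this event, $\lambda_1>z_++3\eta$ would force $\arg\omega_\lambda(z)\ge1/25$, by (S3). By (S11) and (S16), that has probability $O(\varepsilon)$.

(II) *Lower bound.* Let $w_1=w_++h_1(1+i)$ be the first admissible point on the ray, with associated $z_1$ and $\eta_1\le\eta$.

Suppose $\alpha(w_1)=1-\varepsilon$. By (S2) and (S11), with probability $1-O(\varepsilon)$,
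$$1+\sum_c\frac{nq_\lambda(c)}{|z_1-c|^2}\ge\frac{0.9}\varepsilon,\qquad1+\sum_c\frac{nq_\lambda(c)}{|z-c|^2}\le\frac{0.4}\varepsilon.$$
If $\lambda_1\le z_+-20\eta$, the two left sides differ by a factor of at most $(22/18)^2$, a contradiction.

Otherwise $w_1$ is on the floor, so $h_1\le\delta h$. The condition $\alpha(w_1)\le1-\varepsilon$ forces $|w_1-x_1|=O(h_1/\varepsilon)$. By (S10) at $w_1$, with probability $1-O(\varepsilon)$ some addable content lies within $O(h_1/\varepsilon)\le\eta$ of $z_1$. Thus $\lambda_1\ge z_+-3\eta$. ∎

*Proof of Theorem 2.* Every other point with $\alpha=1$ has real part less than $w_+$. Lemmas S1.3 and S4.2 give $h_{\mathcal K}(f)=\mathcal F+O(\varepsilon)$, so Theorem 1 proves the coherent formula.

By Lemmas S3.1 and S4.2, the function $c\mapsto\sigma_{\lambda,c}(f)$ is nondecreasing on the vertices, up to a uniform error of expectation $O(\varepsilon^{1/4})$. By Lemma S4.1, the top channel is therefore optimal among EB channels up to that error.

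It remains to evaluate the top channel. Let $S$ be its function from Lemma S4.1. By (S2), $(y-\lambda_1)S(y)=\omega_\lambda(y)/(y+d)$, which vanishes on the spectrum of $X$. Hence $S(X)=(z-\lambda_1)GS(X)$, and partial fractions give
$$\sum_ct_c(X-c)^{-1}=\frac{\omega_\lambda(z)}{z+d}\,G+\sum_ct_c\frac{z-\lambda_1}{z-c}(X-c)^{-1}.\tag{S18}$$
Apply $\sum_af^\circ_a\langle\cdot\rangle_{a,\lambda}$ to both sides, where $f^\circ=f-\pi_w(f)$. The left side becomes the conditional reward minus $\pi_w(f)$. It is bounded by one in modulus, so events of probability $O(\varepsilon)$ can be discarded.

In the last sum, Lemma S4.3 bounds the contribution of the removable boxes by a constant times
$$\max_c\frac{\eta\,|\sigma_{\lambda,c}(f^\circ)|}{|z-c|}\le\Big(\max_c\frac{\eta^2|\sigma_{\lambda,c}(f^\circ)|}{|z-c|^2}\Big)^{1/2}.$$
Either $1-\alpha(w)=3\varepsilon$ or the triple is flat. Theorem S2.4 therefore bounds the expectation by $O(\varepsilon^{1/8})$. Since $z+d=w(1+\operatorname{Tr}R)$ and $\operatorname{Re}R_a\ge|R_a|/\sqrt2$, the virtual vertex contributes $O(\eta/|w|)=O(\varepsilon)$.

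The same two relations, with (S10) and (S11), show that the first term on the right contributes $\operatorname{Tr}f^\circ R/(1+\operatorname{Tr}R)+O(\varepsilon)$ with probability $1-O(\varepsilon)$. The reward of the top channel is thus
$$\frac{\pi_w(f)+\operatorname{Tr}fR}{1+\operatorname{Tr}R}+O(\varepsilon^{1/8}).$$
Finally, $\|R-R_+\|_1\le\sqrt2\,h\operatorname{Tr}R_+^2=\sqrt2\,(h/w_+)(1+\operatorname{Tr}R_+)$. By (S15) and (S16), the reward equals $\widetilde{\mathcal F}+O(\varepsilon^{1/8})$. ∎

## S5. The Examples

*Exposed eigenvalues.* Let $x_a\ge4\ell^2$ lie within distance $\ell$ of $w\in\mathcal D$. If $\Delta(x_a,x_b)\le\ell$, then $\sqrt{x_b}\ge\ell$ and $|x_b-w|\le2\ell(2\sqrt{x_b}+2\ell)\le8\ell\sqrt{x_b}$. Each such $b$ contributes at least $1/(64\ell^2)$ to $\alpha(w)\le1$, so there are at most $64\ell^2$ of them.

*Denoising.* We first check that $P$ is a test. This is clear if $\Delta(np,nq)\ge\ell$, so suppose otherwise. If $np\ge9\ell^2$, then $nq\ge4\ell^2$, and the level of multiplicity at least $d/2$ is not exposed. If $np<9\ell^2$, every $w$ within distance $\ell$ of the spectrum has $\alpha(w)\ge n/(25\ell^2)^2>1$, so neither level is exposed.

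A covariant output $\sigma$ has trace distance $1-\sigma(P)$ from $P/r$. In unscaled variables, Eq. (1) gives
$$\mathcal F=\frac{\theta}{n(w_+-p)^2},\qquad1-\mathcal F=\frac{1-\theta}{n(w_+-q)^2}.$$
Eliminating $w_+$ gives the first relation in Eq. (2). Dividing the two weights by $p$ and $q$, respectively, gives the second.

*QPA.* The gap assumption makes $|1\rangle\langle1|$ a test. It also gives $x_1\ge\ell^2$ and $x_1-x_i\ge\ell\sqrt{x_1}$ for $i>1$. Since $\alpha(w_+)=1$, we have $(w_+-x_1)^{-1}\le x_1^{-1/2}\le1/\ell$.

If $w_+-x_1\ge\sqrt{\ell x_1}$, then $\mathcal F\le1/\ell$ and $n_c/n\ge1-1/\ell$. All the quantities in Eqs. (3) and (S15) are then $O(1/\ell)$.

Otherwise, $w_+-x_i=(1+O(\ell^{-1/2}))(x_1-x_i)$ for $i>1$. Hence
$$1-\mathcal F=(1+O(\ell^{-1/2}))\frac{n_c}n,\qquad1+\operatorname{Tr}R_+=(1+O(\ell^{-1/2}))\Big(1+\frac{n_m}n\Big).$$
Substituting in (S15) gives Eq. (3).

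## References

[1] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, *An exponential sample-complexity advantage for coherent quantum inference*, arXiv:2605.21457.

[2] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, *Quantum purity amplification for arbitrary eigenstates and multiple outputs*, arXiv:2605.21570.

[3] Z. Li, H. Fu, T. Isogawa, C. Silva, and I. Chuang, *Optimal quantum purity amplification*, arXiv:2409.18167.

[4] T. Scharnhorst, J. Spilecki, and J. Wright, *Nonasymptotic bounds for quantum purity amplification*, arXiv:2605.27262.

[5] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014); A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, Proc. STOC (2019).

[6] P. Biane, *Representations of symmetric groups and free probability*, Adv. Math. **138**, 126 (1998); *Approximate factorization and concentration for characters of symmetric groups*, Int. Math. Res. Not. (2001), 179.

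[7] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. **46**, 705 (1997); *Processes with free increments*, Math. Z. **227**, 143 (1998).

[8] O. Ledoit and S. Péché, Probab. Theory Relat. Fields **151**, 233 (2011).

[9] A. Hora and N. Obata, *Quantum Probability and Spectral Analysis of Graphs* (Springer, 2007).

[10] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982.

[11] G. Cipolloni, L. Erdős, and D. Schröder, Commun. Math. Phys. **388**, 1005 (2021).

[12] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).

[13] R. O'Donnell and J. Wright, *Efficient quantum tomography*, Proc. STOC (2016).

[14] A. Okounkov and A. Vershik, Selecta Math. **2**, 581 (1996).

[15] S. V. Kerov, Funct. Anal. Appl. **27**, 104 (1993); **34**, 41 (2000).

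[16] N. Ja. Vilenkin and A. U. Klimyk, *Representation of Lie Groups and Special Functions*, Vol. 3 (Kluwer, 1992), Sec. 18.2.

[17] M. Keyl, Rev. Math. Phys. **18**, 19 (2006).
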